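# Which Poles Can a Gain Formula Fix? Continuous Pole Shifting for Multi-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munteanu's direct-proportional stabilizer replaces the pole-shifting theorem by a formula in the Kalman pair $(\Lambda,L)$. With one input the formula puts the poles at prescribed points, but with several inputs it need not. We ask whether any formula can. For $N\ge2$ states and $m\ge2$ inputs, over $\mathbb R$ and over $\mathbb C$, we find every closed-loop characteristic polynomial that can be held fixed by a gain continuous on the set of all Kalman pairs. Besides a single $N$-fold pole, there is exactly one family: real systems with two inputs and $N=2k+1$ states admit $(s-a)((s-b)^2+c^2)^k$. Thus distinct poles can be fixed only for real systems with three states and two inputs, at one real point and one conjugate pair. For this case we give an explicit real-analytic gain. Over $\mathbb C$, or for even $N$, no real-analytic gain fixes any polynomial. We apply the classification to a reaction-diffusion system with delayed boundary control.

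## 1. Introduction

Munteanu (2021) stabilizes the boundary control system
$$\tfrac{d}{dt}y=\mathcal Ay,\qquad \mathcal By(t)=u(t-\tau),$$
without assuming that the generator is diagonal. With $m$ actuators, its first $N$ modes obey
$$\tfrac{d}{dt}Y(t)=\Lambda Y(t)+Lu(t-\tau),\qquad \Lambda\in\mathbb K^{N\times N},\ L\in\mathbb K^{N\times m},\tag{1}$$
where $\mathbb K$ is $\mathbb R$ or $\mathbb C$. A predictor removes the delay, and it remains to choose $K$ so that $\Lambda+LK$ is stable. We work under two assumptions.

*Assumption 1.* $(\Lambda,L)$ is a Kalman pair, that is, $[L\ \Lambda L\ \dots\ \Lambda^{N-1}L]$ has rank $N$.

*Assumption 2.* $N\ge2$ and $m\ge2$.

The direct-proportional design goes back to Barbu (2013). In Munteanu's version, the gain is given by a formula. In the matrix form of Munteanu (2024), it is
$$K=-\sum_{k=1}^NL^*(\Lambda^*+\gamma_kI)^{-1}\Big(\sum_{j=1}^NB_j\Big)^{-1},\qquad B_j=(\Lambda+\gamma_jI)^{-1}LL^*(\Lambda^*+\gamma_jI)^{-1},\tag{2}$$
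with real shifts $\gamma_1<\dots<\gamma_N$. No Jordan form or canonical form is computed, so $K$ varies continuously with the plant.

If $L$ has rank one, the poles produced by (2) are exactly $-\gamma_1,\dots,-\gamma_N$ (see the Appendix). Now take $N=m=2$, $\Lambda=0$, $L=I$, $\gamma_1=1$ and $\gamma_2=2$. Then $\Lambda+LK=-\frac65I$. So with several inputs the poles move with the plant.

Our objective is to decide whether another formula could keep them in place. Let $\Sigma=\Sigma_{N,m}$ be the open set of all Kalman pairs, and write $\chi(X)=\det(sI-X)$. A *gain* is a map $K:\Sigma\to\mathbb K^{m\times N}$. It *fixes* the polynomial $p$ if
$$\chi\big(\Lambda+LK(\Lambda,L)\big)=p\qquad\text{for all }(\Lambda,L)\in\Sigma.$$
A continuous gain fixing $p$ exists exactly when $p$ can be assigned continuously along every continuous family of Kalman pairs, whatever the parameter space.

## 2. The main result

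**Theorem 2.1.** *Let $N,m\ge2$, and let $p\in\mathbb K[s]$ be monic of degree $N$. A continuous gain fixing $p$ exists if and only if one of the following holds:*

*(i) $p=(s-a)^N$ with $a\in\mathbb K$;*

*(ii) $\mathbb K=\mathbb R$, $m=2$, $N=2k+1$, and $p=(s-a)\big((s-b)^2+c^2\big)^k$ with $a,b\in\mathbb R$, $c\ge0$.*

*Every other $p$ has a neighbourhood $\mathcal U$ such that no continuous gain keeps $\chi(\Lambda+LK)$ in $\mathcal U$ on all of $\Sigma$.*

Case (i) is the easy part. The substance of the theorem is that case (ii) occurs and that nothing else does. In particular, no continuous modification of (2) fixes the distinct real poles $-\gamma_k$.

Formula (2) is real-analytic where it is defined. For such gains we have the following.

**Theorem 2.2.** *Let $N,m\ge2$.*

*(a) For every real interval $[\alpha,\beta]$ with $\alpha<\beta$, some real-analytic gain keeps all the poles in $[\alpha,\beta]$.*

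*(b) If $\mathbb K=\mathbb C$, or if $N$ is even, no real-analytic gain fixes any polynomial.*

*(c) If $\mathbb K=\mathbb R$, $N=3$, $m=2$ and $c>0$, the real-analytic gain (7) below fixes $(s-a)((s-b)^2+c^2)$.*

For a single pair, every polynomial can be assigned (Wonham, 1967). Families of pairs have been studied as systems over rings. Byrnes (1978) treated families with constant controllability indices. Bumby, Sontag, Sussmann and Vasconcelos (1981) showed that arbitrary pole assignment fails over $\mathbb R[x,y]$. Hautus and Sontag (1986) showed that it holds for continuous, smooth or analytic real functions on a manifold only up to dimension one. Our line-bundle obstructions follow the idea of these last two papers. Recently, Schönlein and Wirth (2026) placed poles for families over an interval or a circle. Baragaña, Puerta and Zaballa (2025) parametrized locally the gains that give one fixed pair prescribed invariant polynomials.

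These works concern a given pair, or the assignment of *all* pole sets for a given class of families. Theorem 2.1 determines the individual pole sets that can be assigned for all families. To our knowledge, the classification and the family (ii) are new.

## 3. Proof of the main result

We write $\sigma=(\Lambda,L)$, $X=\Lambda+LK$, $g\cdot\sigma=(g\Lambda g^{-1},gL)$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Standard facts on semialgebraic sets are taken from Bochnak, Coste and Roy (1998).

### 3.1. Preliminaries

**(F1)** If $L=lv^T$ has rank one, exactly one closed-loop matrix $X$ has characteristic polynomial $p$, and this matrix is cyclic. This is single-input pole placement. In particular, $X=\Lambda$ if $\chi(\Lambda)=p$.

**(F2)** A gain fixing $p$ with $m$ inputs gives one of the same regularity with fewer inputs. Pad $L$ with zero columns and delete the corresponding rows of $K$.

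**(F3)** A pair is uncontrollable when $\ell\Lambda=\lambda\ell$ and $\ell L=0$ for some complex row $\ell\ne0$. These are $N+m$ linear conditions, depending on the $N$ parameters $([\ell],\lambda)$. So the complement of $\Sigma$ is algebraic, of codimension at least $m$ over $\mathbb K$. By general position, $\Sigma$ is connected. It is simply connected if $\mathbb K=\mathbb R$ and $m=3$. It is 2-connected if $\mathbb K=\mathbb C$, and then every complex line bundle on $\Sigma$ is topologically trivial.

**Lemma 3.1.** *There is a smooth map $T(\sigma,\sigma',K)\in\mathbb K^{m\times N}$, defined on an open neighbourhood of $\{\sigma=\sigma'\}$ in $\Sigma\times\Sigma\times\mathbb K^{m\times N}$, such that $T(\sigma,\sigma,K)=K$ and $\chi(\Lambda'+L'T)=\chi(\Lambda+LK)$.*

*Proof.* The linear map $\mathcal R(Z,K')=[Z,X]-LK'$ is onto $\mathbb K^{N\times N}$. Indeed, if $\operatorname{tr}(W\,\cdot)$ annihilates its range, then $WX=XW$ and $WL=0$. Hence $WX^iL=0$ for all $i$, and $W=0$. So the Moore–Penrose right inverse $\mathcal R^+$ is smooth in $(\sigma,K)$.

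Along the segment from $\sigma$ to $\sigma'$, solve the differential equation
$$(Z,\dot K)=\mathcal R^+(\dot\Lambda+\dot LK),$$
and let $T$ be the final value of $K$. Since $\dot X=[Z,X]$, the polynomial $\chi(X)$ is constant. The data for which the segment lies in $\Sigma$ and the solution exists on all of it form an open set containing $\{\sigma=\sigma'\}$. ∎

**Lemma 3.2.** *Every monic $p$ of degree $N$ has a neighbourhood $\mathcal U$ with the following property. On $\{\sigma\in\Sigma:\chi(\Lambda)\in\mathcal U\}$ there is a continuous map $K'$ such that $\chi(\Lambda+LK')=p$.*

*Proof.* Let $R$ be the Kalman matrix of $\sigma$, and call $\sigma$ normalized if $RR^*=I$. For $g=(RR^*)^{-1/2}$, the pair $g\cdot\sigma$ is normalized.

By the Cayley–Hamilton theorem, $\Lambda R=R\,\mathcal C$, where the block companion matrix $\mathcal C$ depends only on $\chi(\Lambda)$. A normalized pair therefore has $\Lambda=R\,\mathcal CR^*$ and $\|L\|\le1$. Thus the normalized pairs with $\chi(\Lambda)$ in a given compact set form a compact subset of $\Sigma$.

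Those with $\chi(\Lambda)=p$ form a compact real algebraic set $\mathcal N$. Choose a retraction $\varrho$ of a neighbourhood of $\mathcal N$ onto $\mathcal N$. By compactness, $g\cdot\sigma$ is uniformly close to $\mathcal N$ when $\chi(\Lambda)$ is close to $p$. So we may take
$$K'(\sigma)=T\big(\varrho(g\cdot\sigma),\,g\cdot\sigma,\,0\big)\,g.\qquad∎$$

If a continuous gain $K$ keeps $\chi(X)$ in $\mathcal U$, then $K+K'(X,L)$ fixes $p$. So the last assertion of Theorem 2.1 follows from the first. Also, **the polynomials fixed by continuous gains form a closed set.**

Put $\Sigma^p=\{\sigma\in\Sigma:\chi(\Lambda)=p\}$ and $\mathcal F(\sigma)=\{K:\chi(\Lambda+LK)=p\}$.

**Proposition 3.3.** *If every $\mathcal F(\sigma)$ is weakly contractible, then a continuous gain fixes $p$, and the inclusion $\Sigma^p\subset\Sigma$ is a weak homotopy equivalence.*

*Proof.* Let $\mathcal X=\{(\sigma,K):K\in\mathcal F(\sigma)\}$. By Lemma 3.1, a homotopy of a disc in $\Sigma$, lifted to $\mathcal X$ at time $0$, can be lifted for a short time. In other words, $\mathcal X\to\Sigma$ is a Serre microfibration.

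A Serre microfibration with weakly contractible fibres is a Serre fibration (Weiss, 2005, Lemma 2.2). So our map is a weak equivalence, and it has a section because $\Sigma$ is a CW complex. Finally, $(\Lambda+tLK,\,L,\,(1-t)K)$ is a deformation retraction of $\mathcal X$ onto $\Sigma^p\times\{0\}$. ∎

### 3.2. Sufficiency

By feedback and changes of basis, $\sigma$ reduces to chains of integrators of lengths $\kappa_1\ge\dots\ge\kappa_m\ge0$, with sum $N$ (Brunovský, 1970). This identifies $\mathcal F(\sigma)$ with the nonempty set
$$\mathcal F=\{D\in\mathbb K[s]^{m\times m}:\ \det D=p,\ \ De_j=s^{\kappa_j}e_j+\text{terms of degree}<\kappa_j\ \text{ for all }j\}.$$

In case (i) we may take $a=0$. Then $D(s/t)\operatorname{diag}(t^{\kappa_j})$ is polynomial in $t\in[0,1]$ and contracts $\mathcal F$ to a point. Proposition 3.3 applies.

In case (ii), the value $c=0$ follows from $c>0$ by closedness. It remains to prove the next statement.

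**Proposition 3.4.** *Let $\mathbb K=\mathbb R$, $m=2$ and $p=(s-a)(s-\zeta)^k(s-\bar\zeta)^k$, where $\zeta=b+ic$, $c>0$. Then $\mathcal F$ is weakly contractible.*

*Proof.* The indices are $(N-j,j)$ with $0\le j\le k$. If $j=0$, then $\mathcal F$ is an affine space, so let $j\ge1$. As in Segal's (1979) treatment of real rational functions, encode the second column of $D=(d_{il})$ by
$$P=d_{22}+id_{12},\qquad P^\#=d_{22}-id_{12}.$$
Thus $P$ is a monic complex polynomial of degree $j$, and the roots of $P^\#$ are conjugate to those of $P$. We shall contract $\mathcal F$ by moving these roots, which are always counted with multiplicity.

*Step 1: a local lifting criterion.* Let $(P_y)$ be a continuous family of such polynomials over a compact metric space $S$. Call it *admissible* if, at each $(y_0,s_0)\in S\times\mathbb C$, the polynomial $p$ belongs to the ideal $(P,P^\#)$ in the ring of germs that are continuous in $(y,s)$ and holomorphic in $s$.

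A map $S\to\mathcal F$ clearly gives an admissible family. Conversely, take an admissible family. For $y$ near $y_0$, write $p=UP+VP^\#$ on disjoint discs around the roots of $P_{y_0}$. Replace $V$ by its Hermite interpolant at the roots of $P_y$, namely
$$\frac1{2\pi i}\oint\frac{V_y(\xi)}{P_y(\xi)}\,\frac{P_y(\xi)-P_y(s)}{\xi-s}\,d\xi.\tag{3}$$
Then $P_y$ divides $p-V_yP_y^\#$, so $U$ can be taken polynomial as well. A partition of unity gives polynomials $U,V$ that are continuous on all of $S$.

Taking real parts of coefficients, we get $p=\alpha d_{22}-\beta d_{12}$ with real polynomials $\alpha,\beta$. Divide $\beta=\mu d_{22}+d_{21}$, with $\deg d_{21}<j$, and put $d_{11}=\alpha-\mu d_{12}$. Since $d_{11}d_{22}=p+d_{12}d_{21}$, the polynomial $d_{11}$ is monic of degree $N-j$. So the family lifts to $\mathcal F$.

Two lifts of the same family are linearly homotopic. It therefore suffices to deform each admissible family to a constant one by admissible homotopies.

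The local condition is void away from the common roots of $P$ and $P^\#$. It forces these roots to lie in $\{a,\zeta,\bar\zeta\}$, and the conditions at $\zeta$ and $\bar\zeta$ are equivalent. In particular, the only possible real root of $P$ is a simple root at $a$. If $z_y$ is the continuation of that root, the condition at $a$ is $s-a\in(s-z_y,s-\bar z_y)$. Equivalently,
$$z_y-a\ \text{ is locally a continuous multiple of }\operatorname{Im}z_y.\tag{4}$$

*Step 2: sending all roots but one to $\zeta$ or $\bar\zeta$.* On the upper half-plane use the disc coordinate $w=(s-\zeta)/(s-\bar\zeta)$. Each $P_y$ has at most one real root. By compactness, there is $\rho_1<1$ such that each $P_y$ has at most one root outside the union of $\{|w|\le\rho_1\}$ and its conjugate.

Fix $\rho_2\in(\rho_1,1)$. Choose a continuous nondecreasing function $\phi$ on $[0,1]$, equal to $0$ on $[0,\rho_2]$ and to $1$ near $1$. Set
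$$\psi_t(w)=\big(t+(1-t)\phi(|w|)\big)w,\qquad0\le t\le1.$$
Extend $\psi_t$ to the lower half-plane by conjugation, and to the real axis by the identity. Let $P_{y,t}$ be obtained by applying $\psi_t$ to the roots of $P_y$, so that $P_{y,1}=P_y$. We check that this homotopy is admissible.

For $t>0$, the map $\psi_t$ is injective. For $t=0$, at most one root lies outside $\{\zeta,\bar\zeta\}$. In both cases, the common roots of $P_{y,t}$ and $P^\#_{y,t}$ lie in $\{a,\zeta,\bar\zeta\}$. Condition (4) is unaffected, because $\psi_t$ is the identity near $a$.

It remains to check the condition at $w=0$. Fix $y_0$, and choose $\rho_1<\rho''<\rho'<\rho_2$ so that $P_yP_y^\#$ has no root in $\rho''\le|w|\le\rho'$ for $y$ near $y_0$. Let $f_y(w)$ and $g_y(w)$ be the monic polynomials formed from the roots of $P_y$ and $P_y^\#$ in $|w|<\rho''$. We may assume $e=\deg g_y\ge1$, since otherwise the condition is void. By Step 1,
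$$w^k=U_yf_y+V_yg_y\qquad\text{on }|w|<\rho',$$
with $U,V$ continuous in $(y,w)$ and holomorphic in $w$.

The product $P_{y_0}P^\#_{y_0}$ has at most one further root in the open upper half-plane. If there is none, put $h_{y,t}=1$. If there is one, we may assume by symmetry that it belongs to $P$. Let $w_y$ be its continuation, and put $h_{y,t}(w)=w-\psi_t(w_y)/t$ for $t>0$. Since $|\psi_t(w_y)|/t\ge|w_y|>\rho'$, the function $1/h_{y,t}$ is bounded on $|w|\le\rho''$, uniformly in $t$.

Let $\tilde U_{y,t}$ be the Hermite interpolant of $U_y/h_{y,t}$ at the roots of $g_y$. It has degree less than $e$. By the integral formula (3), its coefficients are continuous for $t>0$ and bounded as $t\to0$. With $d=\deg(f_yh_{y,t})$, put
$$F_{y,t}(w)=t^d(f_yh_{y,t})(w/t),\qquad G_{y,t}(w)=t^eg_y(w/t).$$
These monic polynomials extend continuously to $t=0$. Near $w=0$ they agree with $P_{y,t}$ and $P^\#_{y,t}$ up to units. For $t>0$,
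$$w^k\equiv t^{k-d}\,\tilde U_{y,t}(w/t)\,F_{y,t}(w)\pmod{G_{y,t}}.$$
Because $d+e\le j\le k$, the coefficients of $t^{k-d}\tilde U_{y,t}(w/t)$ are $O(t)$. They extend continuously by zero to $t=0$. Division by a monic polynomial is continuous, so the congruence persists at $t=0$, with a continuous quotient. This proves admissibility.

*Step 3: moving the last root.* Consider any continuous family with at most one root outside $\{\zeta,\bar\zeta\}$. For such a family the condition at $\zeta$ is automatic. Indeed, let $f,g$ be the monic polynomials in $w$ formed from the roots of $P,P^\#$ near $\zeta$, of degrees $d,e$. For each $y$, either $f=w^d$ or $g=w^e$. Hence $(w^d-f)(w^e-g)=0$, which gives $w^{d+e}\in(f,g)$. Moreover $d+e\le k$.

Define
$$\eta(v)=a+iv+(b-a)v^2/c^2\qquad(|v|\le c),$$
with $\eta(v)=\zeta$ for $v>c$ and $\eta(v)=\bar\zeta$ for $v<-c$. Move each root by $z\mapsto(1-t)z+t\eta(\operatorname{Im}z)$. This fixes $a,\zeta,\bar\zeta$, keeps non-real roots non-real, and preserves (4). So the homotopy is admissible. It ends in
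$$\Gamma=\{(s-\zeta)^r(s-\bar\zeta)^{j-1-r}(s-\eta(v)):\ 0\le r<j,\ |v|\le c\}.$$
The sum of the imaginary parts of the roots maps $\Gamma$ homeomorphically onto $[-jc,jc]$. Every continuous family in $\Gamma$ satisfies (4), and is therefore admissible. Contracting $\Gamma$ completes the proof. ∎

### 3.3. Necessity over $\mathbb C$

By (F2), let $m=2$. Fix a single-input Kalman pair $(\Lambda_0,l)$ with $\chi(\Lambda_0)=p$, and put
$$\sigma(g,v)=(g\Lambda_0g^{-1},\,glv^T),\qquad g\in GL_N(\mathbb C),\ v\in S^3\subset\mathbb C^2.$$
By (F1), any gain fixing $p$ has $X=g\Lambda_0g^{-1}$ at this pair.

**Lemma 3.5.** *Let $0<d<N$ and $0\ne\omega_0\in\bigwedge^d\mathbb C^N$. There is no continuous map $\omega:\Sigma\to\bigwedge^d\mathbb C^N$ such that $\omega(\sigma(g,v))=f(g,v)\,g\omega_0$ with $f$ nowhere zero.*

*Proof.* The pair $\sigma(tI,t^{-1}v)$ does not depend on $t\in S^1$. So $f$ has winding number $-d$ along the loop $(tI,t^{-1}v)$. This loop is $N$ times a generator of $\pi_1(GL_N(\mathbb C)\times S^3)=\mathbb Z$. Hence $N$ divides $d$, a contradiction. ∎

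Suppose a continuous gain fixes $p=p_1p_2$, with coprime nonconstant factors, and let $d=\deg p_1$. Then $\bigwedge^d\ker p_1(X)$ is a line bundle on $\Sigma$. By (F3) it has a nowhere-zero section, contrary to Lemma 3.5. Thus $p=(s-a)^N$.

### 3.4. Necessity over $\mathbb R$ with two inputs

Let $Q_n=\Sigma_{n,2}/GL_n(\mathbb R)$. The quotient map is a principal bundle (Hazewinkel and Kalman, 1976). Sending a pair to
$$M=\Big\{\sum u_is^i\in\mathbb R[s]^2:\ \sum\Lambda^iLu_i=0\Big\}$$
identifies $Q_n$ with the set of submodules of $\mathbb R[s]^2$ of codimension $n$.

Let $Q^p$ be the image of $\Sigma^p$. It is compact, by the proof of Lemma 3.2, and it embeds as an algebraic subset of a Grassmannian of $(\mathbb R[s]/p)^2$. For coprime factors, the Chinese remainder theorem gives $Q^{p_1p_2}\cong Q^{p_1}\times Q^{p_2}$. Whenever Proposition 3.3 applies, $Q^p\subset Q_n$ is a weak equivalence, as one sees by comparing the two principal bundles.

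For a monic polynomial $r$, define
$$D_r:Q_n\to Q_{n+\deg r},\qquad D_rM=\operatorname{diag}(r,1)M.$$
On pairs, $D_r$ passes the first input through the filter $1/r$. So it is jointly continuous in $(r,M)$, and its homotopy class depends only on $\deg r$.

If $r$ is coprime to $p_1$, then $D_r$ maps $Q^{p_1}$ homeomorphically onto the slice $Q^{p_1}\times\{M_r\}$ of $Q^{p_1r}$, where $M_r=\operatorname{diag}(r,1)\mathbb R[s]^2$. Indeed, $D_rM+r\mathbb R[s]^2=M_r$, and $\operatorname{diag}(r,1)$ is invertible modulo $p_1$.

**Lemma 3.6.** *(a) For $k\ge0$, all homotopy groups of $Q_{2k+1}$ are finitely generated. For odd $\nu\ge3$, the group $\pi_\nu(Q_{2k+1})$ is infinite exactly when $\nu=2k+1$.*

*(b) For $k\ge1$, some group $\pi_\nu(Q_{2k})$ with $\nu\ge2$ is not finitely generated.*

*Proof.* We use the classical Hermite, or Schubert, cells (cf. Helmke, 1986; Mitchell, 1986). Over either field, each $M\in Q^{s^n}$ has a unique basis
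$$(s^i,0)^T,\quad(f,s^{n-i})^T,\qquad 0\le i\le n,\ \deg f<i.$$
The compact algebraic sets $C_i=\{M:(s^i,0)^T\in M\}$ thus satisfy $C_i\setminus C_{i-1}\cong\mathbb K^i$ semialgebraically. Removing a large open ball from this cell leaves a set that deformation retracts onto $C_{i-1}$. So $Q^{s^n}$ has the homotopy type of a CW complex with one cell of dimension $i\dim_{\mathbb R}\mathbb K$ for each $0\le i\le n$.

(a) Let $Z_k$ be the complex version of $Q^{s^k}$. It is a simply connected projective variety of dimension $k$, with the Betti numbers of $\mathbb{CP}^k$. The $k$-th power of its hyperplane class is nonzero. Hence a finite linear projection $Z_k\to\mathbb{CP}^k$ is an isomorphism on rational cohomology. By Serre (1953), the homotopy groups of $Z_k$ are finitely generated and have the same ranks as those of $\mathbb{CP}^k$.

Since $\mathbb R[s]/(s^2+1)^k\cong\mathbb C[s]/(s-i)^k$, Propositions 3.3 and 3.4 give a weak equivalence
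$$Q_{2k+1}\simeq Q^{s(s^2+1)^k}\cong\mathbb{RP}^1\times Z_k.\tag{5}$$
For $k=0$ one uses the contraction from case (i) instead. This proves (a).

(b) By that same contraction, $Q_{2k}$ is weakly equivalent to a complex $C$ with one cell in each dimension $0,\dots,2k$. Its Euler characteristic is $1$, and its fundamental group is cyclic. By (5), the map $D_{(s^2+1)^k}:Q_1\to Q_{2k+1}$ is injective on $\pi_1$. Up to homotopy it factors through $Q_{2k}$, so $\pi_1(C)=\mathbb Z$.

If all higher homotopy groups were finitely generated, so would be the homology of the universal cover $\tilde C$ (Serre, 1953). Let $\vartheta$ generate the deck group. The long exact sequence
$$\cdots\to H_\nu(\tilde C;\mathbb Q)\xrightarrow{\vartheta-1}H_\nu(\tilde C;\mathbb Q)\to H_\nu(C;\mathbb Q)\to\cdots$$
would then give $C$ Euler characteristic $0$, as in Milnor (1968). This is a contradiction. ∎

Now let a continuous gain fix $p=p_1\cdots p_q$, where the $p_i$ are powers of distinct real irreducible polynomials. Put $n_i=\deg p_i$. As base point take $\sigma_0=(\Lambda_0,[l\ 0])$ with $\chi(\Lambda_0)=p$. Its class is $M_p$.

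The homotopy $(\Lambda+tLK,L)$ fixes $\sigma_0$ by (F1). It deforms the projection $\Sigma\to Q_N$ to a map into $Q^p=\prod Q^{p_i}$. The slices of this product through $M_p$ are parametrized by the maps $D_{p/p_i}$. If $\max n_i\le n'<N$, each of these maps factors through $Q_{n'}$ up to homotopy. Therefore, for $\nu\ge2$, the image of the first arrow in the exact sequence
$$\pi_\nu(\Sigma)\to\pi_\nu(Q_N)\to\pi_{\nu-1}(GL_N(\mathbb R))\tag{6}$$
lies in a sum of $q$ homomorphic images of $\pi_\nu(Q_{n'})$. Recall that the homotopy groups of $GL_N(\mathbb R)$ are finitely generated, and finite in even degrees (Serre, 1953).

*Odd $N=2k+1$.* If all $n_i\le2k-1$, take $n'=2k-1$ and $\nu=2k+1$. Then (6) makes $\pi_{2k+1}(Q_{2k+1})$ finite, contrary to Lemma 3.6(a). So some $n_i$ equals $2k$ or $2k+1$. These are exactly the polynomials in (i) and (ii).

*Even $N=2k$.* If $q\ge2$, take $n'=N-1$. Then (6) makes every $\pi_\nu(Q_N)$ with $\nu\ge2$ finitely generated, contrary to Lemma 3.6(b). So $q=1$, and we need only exclude $p=(s-\zeta)^k(s-\bar\zeta)^k$ with $\zeta\notin\mathbb R$.

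In that case, the spectral projections of $X$ define a complex structure $i(\Pi_\zeta-\Pi_{\bar\zeta})$ on $\mathbb R^N$, and hence an orientation. This orientation is constant on the connected set $\Sigma$. By (F1), it takes opposite values at $\sigma_0$ and $g\cdot\sigma_0$ when $\det g<0$, a contradiction.

### 3.5. Necessity over $\mathbb R$ with three or more inputs

By (F2) and Section 3.4, it remains to exclude the case where $m=3$, $N$ is odd, and $p$ has a simple real root $a$.

Let $\ell$ be a left eigenvector of $X$ for $a$. Controllability gives $\ell L\ne0$, so $[\ell L]$ defines a continuous map $\Sigma\to\mathbb{RP}^2$. By (F3), it lifts to $\Psi:\Sigma\to S^2$. For a single-input Kalman pair $(\Lambda,l)$ and $v\in S^2$, we have
$$\Psi(\Lambda,lv^T)=\varepsilon(\Lambda,l)\,v,$$
where the sign $\varepsilon$ is locally constant. Since $lv^T=(-l)(-v)^T$, we get $\varepsilon(\Lambda,-l)=-\varepsilon(\Lambda,l)$. As $\det(-I)<0$, every change of basis with negative determinant reverses $\varepsilon$.

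Let $(\Lambda_1,l_1)$ be a nilpotent single-input Kalman pair of size $N-2$. Put $\Lambda_\pm=(\pm J)\oplus\Lambda_1$ and $l=\binom{e_1}{l_1}$. The matrix $\operatorname{diag}(1,-1)\oplus I$ carries $(\Lambda_+,l)$ to $(\Lambda_-,l)$, so their signs are opposite.

However, the two maps $v\mapsto(\Lambda_\pm,lv^T)$ are homotopic in $\Sigma$. First move the upper block $e_1v^T$ linearly to $[I_2\ 0]$. It stays nonzero, and $J$ is controllable with any nonzero real input matrix. Next move $J$ to $-J$ through rotations, and then undo the first move. The two diagonal blocks have disjoint spectra throughout, so all these pairs are controllable.

Composing with $\Psi$ makes the identity of $S^2$ homotopic to the antipodal map, which is impossible. Theorem 2.1 is proved. ∎

### 3.6. Proof of Theorem 2.2

Part (a) is proved in the Appendix.

*Part (b).* By (F2) and Theorem 2.1, we may assume that $m=2$ and that a real-analytic gain fixes $(s-a)^N$. The matrix $E=(X-aI)^{N-1}$ has rank at most one. Where $E\ne0$, its range is $\ker(X-aI)$. By (F1), this includes all pairs with $\operatorname{rank}L=1$.

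We extend this eigenline bundle to all of $\Sigma$. Choose a column of $E$ that is not identically zero. Since $\Sigma$ is connected, its germ is nonzero at every point. Germs of $\mathbb K$-valued real-analytic functions form a unique factorization domain. So we may divide the column locally by the greatest common divisor of its entries, obtaining vectors $x_\alpha$.

The entries of $x_\alpha$ remain coprime at nearby points, because their complexified common zero set has codimension at least two. Hence the $x_\alpha$ differ on overlaps by nowhere-zero functions, which define a line bundle on $\Sigma$. Near a point where $E\ne0$, the chosen column is an analytic multiple of a nonvanishing column of $E$. There $x_\alpha$ is nonzero and spans $\ker(X-aI)$.

If $\mathbb K=\mathbb C$, the bundle is trivial by (F3). After continuous rescaling, the $x_\alpha$ glue to a map forbidden by Lemma 3.5 with $d=1$.

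If $\mathbb K=\mathbb R$ and $N=2k$, take $\Lambda=J\oplus2J\oplus\dots\oplus kJ$. Let $L$ be a stack of $k$ copies of a real $2\times2$ matrix $Z$. This is a Kalman pair for every $Z\ne0$. The loop
$$Z=v_\theta v_\theta^T,\qquad v_\theta=e^{\theta J}e_1,\qquad0\le\theta\le\pi,$$
contracts linearly to $Z=I$. Along the loop, (F1) gives $X_\theta=g_\theta X_0g_\theta^{-1}$, with $g_\theta=e^{\theta J}\oplus\dots\oplus e^{\theta J}$. Since $g_\pi=-I$, the eigenlines form a Möbius band over a contractible loop. This is a contradiction.

*Part (c).* Let $\zeta=b+ic$ and $\mathcal E_\lambda=\{(x,u):\Lambda x+Lu=\lambda x\}$. By the Hautus test, $\mathcal E_a\subset\mathbb R^5$ and $\mathcal E_\zeta\subset\mathbb C^5$ are planes depending analytically on $\sigma$. Give them their Euclidean metrics. For $\xi=(x,u)\in\mathcal E_a$, define a Hermitian form on $\mathcal E_\zeta$ by
$$H_\xi\big((z,w)\big)=i\det[x\ z\ \bar z].$$
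For $x\ne0$, the form $i\det[x\ z\ \bar z]$ on $\mathbb C^3$ has exactly one positive eigenvalue. Hence $H_\xi$ has at most one.

Some $H_\xi$ has rank exactly one. If $\operatorname{rank}L=1$, then $z$ ranges over a line, and pole placement provides independent eigenvectors $x,z,\bar z$. If $\operatorname{rank}L=2$, let $\ell$ span the left kernel of $L$. The rows $\ell,\ell\Lambda$ are independent, and we use them as the first two coordinates. In these coordinates, $\mathcal E_\lambda$ is identified with $\{x:x_2=\lambda x_1\}$. For $x=e_3$, the form is a nonzero multiple of $|z_1|^2$.

Consequently, the linear functional $\xi\mapsto\operatorname{tr}H_\xi$ is nonzero. Let $\xi_*=(x,u)\in\mathcal E_a$ be the vector representing it. Then $\operatorname{tr}H_{\xi_*}=|\xi_*|^2>0$, so $H_{\xi_*}$ has a simple positive eigenvalue. If $(z,w)$ is an eigenvector for it, then $\det[x\ z\ \bar z]\ne0$. Set
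$$K=[u\ \ w\ \ \bar w]\,[x\ \ z\ \ \bar z]^{-1}.\tag{7}$$
This matrix is real and does not depend on the scaling of $(z,w)$. It is analytic in $\sigma$, and $\Lambda+LK$ has the eigenvalues $a,\zeta,\bar\zeta$. ∎

## 4. Stabilization of a reaction-diffusion system with fixed poles and delay control

Consider the $\mathbb K^N$-valued problem
$$y_t=y''+(\Lambda+I)y\ \text{ on }(0,\pi),\qquad y(t,0)=Lu(t-\tau),\qquad y(t,\pi)=0,\tag{8}$$
with $y(0)=y_o\in L^2$ and $u=0$ on $[-\tau,0)$. Let $(\Lambda,L)$ range over the set $\Sigma_1$ of Kalman pairs for which $\Lambda$ has spectral radius less than $1$.

The modes $y_j=\int_0^\pi y\sin(jx)\,dx$ satisfy
$$\dot y_j=\big(\Lambda+(1-j^2)I\big)y_j+jLu(t-\tau).$$
Only $Y=y_1$ can be unstable, and it obeys (1). We close the loop with the standard predictor (Artstein, 1982):
$$u(t)=K\Big(e^{\tau\Lambda}Y(t)+\int_{t-\tau}^te^{(t-s)\Lambda}Lu(s)\,ds\Big),\qquad t\ge0.\tag{9}$$

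**Theorem 4.1.** *Let $N,m\ge2$, and let $p\in\mathbb K[s]$ be monic of degree $N$, with all roots in $\operatorname{Re}s<0$. The following are equivalent:*

1. *There is a continuous $K$ on $\Sigma_1$ such that, for every pair, all solutions of (8)–(9) satisfy $p(\frac d{dt})Y=0$ for $t>\tau$.*
2. *Case (i) or (ii) of Theorem 2.1 holds.*

*For such a gain, each closed-loop system decays exponentially in $L^2$.*

*Proof.* The bracket in (9) equals $Y(t+\tau)$. Thus $Y(t)=e^{(t-\tau)X}e^{\tau\Lambda}Y(0)$ for $t\ge\tau$, and statement 1 means that $p(X)=0$. Theorem 2.1 and the Cayley–Hamilton theorem give $2\Rightarrow1$.

Conversely, let $K_1$ be the gain of Theorem 2.2(a) for the interval $[-\frac12,-\frac14]$. The gain $K_1+K(\Lambda+LK_1,L)$ is continuous on $\Sigma$ and satisfies $p(X)=0$. So $\chi(X)$ takes finitely many values, and is constant by (F3). At rank-one pairs $X$ is cyclic, so this constant is $p$. Theorem 2.1 applies.

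Finally, fix a pair. We have $\|e^{t\Lambda}\|\le Ce^t$, and $|u(t)|\le Ce^{-\mu t}\|y_o\|$ for some $0<\mu\le1$. For $j\ge2$ it follows that
$$|y_j(t)|\le Ce^{-2t}|y_j(0)|+\frac{Cj}{j^2-3}\,e^{-\mu t}\|y_o\|.$$
Summing the squares proves the decay. ∎

## 5. Conclusions

The motion of the poles under the direct-proportional gain cannot be removed by a better formula. With at least two states and two inputs, a gain continuous on all Kalman pairs can fix only a single repeated pole or, for real two-input systems of odd order, a polynomial of the family (ii).

Our proof for the general family (ii) establishes existence only, whereas (7) is explicit. The classification of real-analytic gains is not complete. We have not decided whether they exist for real systems of odd order when $p$ is one of the listed polynomials and has a multiple root.

## Appendix

**The poles of the direct-proportional gain.** Let $\gamma_1<\dots<\gamma_N$ be real, with every $\Lambda+\gamma_kI$ invertible, and put $G=\sum B_k$. The invertibility of $G$ and identity (10) are due to Munteanu (2021, 2024). We recall the argument briefly.

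If $z^*Gz=0$, then $z^*(\Lambda+\gamma I)^{-1}L$ vanishes at $N$ values of $\gamma$. Its numerator has degree less than $N$, so it vanishes identically, and the Kalman condition gives $z=0$. Thus $G>0$. Writing $L=(\Lambda+\gamma_kI)(\Lambda+\gamma_kI)^{-1}L$, we obtain from (2)
$$\Lambda+LK=-\Big(\sum\gamma_kB_k\Big)G^{-1}.\tag{10}$$
This matrix is similar to the Hermitian matrix $-G^{-1/2}(\sum\gamma_kB_k)G^{-1/2}$. Its spectrum therefore lies in $[-\gamma_N,-\gamma_1]$.

If $L$ has rank one, then $B_k=v_kv_k^*$, and $V=[v_1\ \dots\ v_N]$ is invertible. The right side of (10) is then $-V\operatorname{diag}(\gamma_k)V^{-1}$, so the poles are exactly the $-\gamma_k$.

*Proof of Theorem 2.2(a).* First apply (2) with the shifts $\gamma_k=k+|\alpha|+\operatorname{tr}\Lambda^*\Lambda$. They exceed the spectral radius of $\Lambda$, and they move all poles to the left of $\alpha$. Then apply (2) to the resulting pair, with fixed distinct shifts such that $-\gamma_k\in[\alpha,\beta]$. The sum of the two gains is real-analytic on $\Sigma$ and has the required property. ∎
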